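\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rob}{\mathcal{R}^{\mathrm{ob}}}
\newcommand{\Robs}{\mathcal{R}^{\mathrm{ob},\star}}
\newcommand{\Rad}{\mathcal{R}^{\mathrm{ad}}}
\newcommand{\Rads}{\mathcal{R}^{\mathrm{ad},\star}}

\title{Short Proofs of Learnability\\ under Distributionally-Constrained Adversaries}
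\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blanchard and Kpotufe determined when a class of binary classifiers can be learned online if each instance is drawn from a distribution that an adversary picks in a prescribed family. Their characterization has two halves, one for oblivious and one for adaptive adversaries. We give a simpler proof of both, including the four regret bounds that accompany the adaptive half. The only results we import are the Sauer--Shelah lemma and the basic regret bound for Hedge. The oblivious proof works directly with the dimension in the statement and needs no auxiliary dimension. In the adaptive proof, one weight inequality gives both upper bounds, with no concentration argument. Our oblivious learner never uses the distribution family, so every VC class is also optimistically learnable against oblivious adversaries.
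\end{abstract}

\section{Introduction}

Online classification is governed by the VC dimension when instances are i.i.d.\ \cite{VC71,LM09}, and by the much larger Littlestone dimension when they are arbitrary \cite{Lit88,BPS09}. Distributionally-constrained adversaries \cite{RST11} cover the ground in between. The learner competes with a function class $\F$, and at every round the adversary must draw the instance from some member of a distribution class $\U$.

Blanchard and Kpotufe \cite{BK25} characterized the pairs $(\F,\U)$ that admit sublinear regret. For oblivious adversaries and VC classes, the criterion is that certain trees of distributions have bounded depth at every scale (their Theorem~3). For adaptive adversaries and arbitrary classes, it is that a hierarchy of critical regions terminates at every scale (their Theorem~5, with rates in Theorem~6).

Our aim is to reach these three theorems with less machinery. They appear below as Theorems~\ref{thm:ob}, \ref{thm:ad} and~\ref{thm:rates}, under the original hypotheses. No result of \cite{BK25} is assumed.

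\subsection{Formal Results Outline}

\paragraph{Oblivious Adversaries.}
The proof in \cite{BK25} passes through a stricter dimension for necessity and a looser one for sufficiency. It relates both to the original dimension using covering numbers and a Ramsey-type lemma on trees. Its realizable learner builds a maximal tree in each of several data-dependent epochs, and is analyzed with small-loss and relative deviation bounds. Its agnostic learner adds a layer of experts that guess the epochs.

We replace these steps by two direct arguments.
\begin{itemize}
\item \emph{Necessity.} The target is a random leaf of a deep tree. The difficulty is that early labels may reveal later branches. However, the labels select among fewer than $2^T$ prediction rules, and no list of this size can predict a long enough stretch of a random path. The tree can therefore be used as it is given.
\item \emph{Sufficiency.} The learner keeps one function for each labeling of the past instances, and runs Hedge on this pool in blocks of fixed length. If the pool is far from some $f\in\F$ on many blocks, the pigeonhole principle arranges these blocks into a shattered tree. The argument does not involve the labels, so it handles the agnostic setting at once.
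\end{itemize}

\paragraph{Adaptive Adversaries.}
The upper bounds in \cite{BK25} come from a realizable learner and a separate agnostic reduction. The reduction simulates an expert for every small set of mistake times. It then controls the visits of all experts to their critical regions by Bernstein's inequality and a union bound.

We use a single learner, which splits a weighted version space whenever it errs outside its critical region. Errors inside the region are not penalized. They cost the learner at most $\epsilon$ per round in expectation, and the rest of the analysis is one deterministic inequality. For the two adaptive lower bounds we keep the arguments of \cite{BK25}, and give complete proofs in condensed form.

\paragraph{Implications.}
Our oblivious learner does not depend on $\U$. This settles Open Question~2 of \cite{BK25} in the case of VC classes and oblivious adversaries (Corollary~\ref{cor:opt}). We do not revisit the examples in \cite{BK25}, nor the supplementary oblivious rates in its appendix.

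\subsection{Related Works}

\paragraph{Constrained Adversaries.}
The proofs in \cite{BK25} are the only earlier proofs of these characterizations that we know of. Blanchard, Shetty and Rakhlin \cite{BSR26} characterize the classes $\U$ under which \emph{all} VC classes are learnable, and give learners that need not know such a $\U$. Here the pair $(\F,\U)$ is fixed, and $\U$ need not have that property.

\paragraph{Covers and Growing Pools.}
Running Hedge in epochs on a cover of the past instances goes back to Lazaric and Munos \cite{LM09}. Algorithm~\ref{alg:pool} is essentially Blanchard's \textsc{Cover} \cite{Bla24}, with the requirement that no function is ever discarded. Assos et al.\ \cite{AADDF23} analyze a growing pool of consistent functions through a triangular pattern of errors. Lemma~\ref{lem:bad} combines that idea with the classical passage from thresholds to trees by binary search (see \cite{Hod97}). Our lower bound lists the outputs of a learner over all possible labels, a device used for upper bounds by Hopkins et al.\ \cite{HKLM22}.

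\paragraph{Splitting on Mistakes.}
Algorithm~\ref{alg:split} uses the prediction rule of Littlestone \cite{Lit88} as adapted in \cite{BK25}, together with randomized weighted majority \cite{LW94}. Splitting a mistaken learner into a copy that trusts the label and a copy that does not comes from the conversion strategies of \cite{CFHW96,AL99}; see also \cite{HMRST23}. What we add is the exemption of critical regions from the update.

\section{Formal Setup and Preliminaries}

\subsection{Classical Tools}

The VC dimension of $\F\subseteq\{0,1\}^\X$ is the largest size of a set on which $\F$ induces all labelings. We use two standard facts.

\begin{fact}[Sauer--Shelah \cite{Sau72,She72}]\label{fact:sauer}
A class of VC dimension $d$ induces at most $(n+1)^d$ labelings on any $n$ points.
\end{fact}

\begin{fact}[Hedge {\cite[Theorem 2.2]{CL06}}]\label{fact:hedge}
Given $K$ experts and $n$ rounds, Hedge computes probability vectors $p_s$, each a function of the earlier loss vectors $\ell_1,\ldots,\ell_{s-1}\in[0,1]^K$, such that for every loss sequence,
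\[
\sum_{s=1}^n\langle p_s,\ell_s\rangle\le\min_{i\in[K]}\sum_{s=1}^n\ell_s(i)+\sqrt{\frac{n\ln K}{2}}.
\]
\end{fact}

\subsection{Distributionally-Constrained Online Learning}

Fix a nonempty class $\F$ of measurable functions $\X\to\{0,1\}$ and a nonempty class $\U$ of distributions on $\X$. In round $t\in[T]$, the adversary picks $\mu_t\in\U$ and a function $f_t:\X\to\{0,1\}$. The learner sees $x_t\sim\mu_t$, predicts $\hat y_t$, and then sees $y_t=f_t(x_t)$. It may randomize, and it knows $\F$, $\U$ and $T$. We write
\[
\hat L=\sum_{t=1}^T\one[\hat y_t\ne y_t]\qquad\text{and}\qquad L(f)=\sum_{t=1}^T\one[f(x_t)\ne y_t].
\]

\paragraph{Oblivious and Adaptive Adversaries.}
An \emph{oblivious} adversary fixes all $(\mu_t,f_t)$ in advance, so the instances are independent. The regret is then $\E\hat L-\inf_{f\in\F}\E L(f)$, and the adversary is \emph{realizable} if some $f\in\F$ has $L(f)=0$ almost surely. An \emph{adaptive} adversary chooses $(\mu_t,f_t)$ from the history of earlier rounds. The regret is then $\E[\hat L-\min_{f\in\F}L(f)]$, and the adversary is \emph{realizable} if $\min_fL(f)=0$ almost surely.

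\paragraph{Learnability.}
Let $\Rob_T,\Rad_T$ be the minimax regrets with unrestricted labels (the \emph{agnostic} setting), and $\Robs_T,\Rads_T$ those against realizable adversaries. The pair $(\F,\U)$ is \emph{learnable} in a setting if the corresponding minimax regret is $o(T)$. By definition,
\begin{equation}\label{eq:trivial}
0\le\Robs_T\le\Rob_T\qquad\text{and}\qquad 0\le\Rads_T\le\Rad_T.
\end{equation}

Our lower bounds use random adversaries. For any given learner, their random choices can be fixed by averaging. As in \cite{BK25}, we take the regions, suprema and selections below to be measurable; this is automatic on a countable discrete space.

\section{Learnability with Oblivious Adversaries}

Let $\bar\U$ denote the set of mixtures of members of $\U$.

\begin{definition}[\cite{BK25}]\label{def:dim}
Consider a complete binary tree with a distribution $\mu_v\in\bar\U$ at each internal node $v$ and a function of $\F$ on each edge. The tree is \textbf{$\epsilon$-shattered} if the following hold at every internal node $v$, where $f_0,f_1$ label the edges from $v$ to its two children.
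\begin{enumerate}
\item[(i)] $\mu_v(f_0\ne f_1)\ge\epsilon$.
\item[(ii)] $\mu_v(g\ne f_b)\le\epsilon/3$ for $b\in\{0,1\}$ and every function $g$ in the subtree rooted at child $b$.
\end{enumerate}
The \textbf{$\epsilon$-dimension} $\dim(\epsilon)$ of $(\F,\U)$ is the supremum of the depths of such trees.
\end{definition}

\begin{theorem}[Theorem 3 of \cite{BK25}]\label{thm:ob}
If $\F$ has finite VC dimension, the following are equivalent:
\begin{itemize}
\item $(\F,\U)$ is learnable against oblivious adversaries in the agnostic setting;
\item $(\F,\U)$ is learnable against oblivious adversaries in the realizable setting;
\item $\dim(\epsilon)<\infty$ for every $\epsilon>0$.
\end{itemize}
\end{theorem}

By \eqref{eq:trivial}, it is enough to prove a realizable lower bound and an agnostic upper bound. Both proofs are in Appendix~\ref{app:ob}.

\paragraph{Necessary Condition for General $\F$.}
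The lower bound needs no assumption on the VC dimension.

\begin{proposition}\label{prop:nec}
If $\dim(\epsilon)\ge mT$ for an integer $m\ge1$, then $\frac1T\Robs_T\ge\frac{\epsilon}{6}-\sqrt{\frac{T}{2m}}$. In particular, $\dim(\epsilon)=\infty$ implies $\Robs_T\ge\epsilon T/6$ for all $T$.
\end{proposition}

\paragraph{Sufficiency for $\F$ with Finite VC Dimension.}
We cut the horizon into blocks of $n$ rounds and predict arbitrarily on the fewer than $n$ rounds left over.

\begin{algo}[Hedge on a growing pool]\label{alg:pool}
Start with a pool $S_1$ consisting of one function of $\F$. In block $j$, run a fresh copy of Hedge on $S_j$, predicting in each round with a function drawn from its current weights. After the block, form $S_{j+1}\supseteq S_j$ by adding one function of $\F$ for each labeling of all instances seen so far that $\F$ induces and $S_j$ does not.
\end{algo}

\begin{proposition}\label{prop:suf}
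Let $\F$ have VC dimension $d<\infty$, and suppose $\dim(\epsilon)<\infty$. Set
\[
\alpha_n=\sqrt{\frac{2\ln\big(2(2n+1)^{2d}\big)}{n}}\qquad\text{and}\qquad M_n=\big((n+1)^d+1\big)^{\dim(\epsilon)+1}.
\]
Against every oblivious adversary, Algorithm~\ref{alg:pool} satisfies
\[
\frac1T\,\E\Big[\hat L-\min_{f\in\F}L(f)\Big]\le2\epsilon+\sqrt{\frac{d\ln(T+1)}{2n}}+\frac{3\alpha_n}{\epsilon}+\frac{nM_n}{T}.
\]
\end{proposition}

The left side is at least the average oblivious regret. Take $n=\lceil\ln^2(T+1)\rceil$. For each fixed $\epsilon$, the quantity $nM_n$ is polylogarithmic in $T$, so the right side tends to $2\epsilon$. If all the dimensions are finite, the regret is therefore $o(T)$. Together with Proposition~\ref{prop:nec}, this gives Theorem~\ref{thm:ob}.

\paragraph{Optimistic Learning.}
With this block length, the learner depends only on $\F$ and $T$. We obtain the following as a by-product.

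\begin{corollary}\label{cor:opt}
Every VC class $\F$ is optimistically learnable against oblivious adversaries. That is, one learner has worst-case regret $o(T)$ for every $\U$ such that $(\F,\U)$ is learnable.
\end{corollary}

\section{Learnability with Adaptive Adversaries}\label{sec:ad}

A \emph{dataset} is a finite set $D\subseteq\X\times\{0,1\}$. Its \emph{version space} is the set of functions in $\F$ that agree with it.

\begin{definition}[\cite{BK25}]
Fix $\epsilon>0$. Let $\Lc_0(\epsilon)$ consist of the datasets with nonempty version space. For $j\ge1$, define the \textbf{critical regions} $B_j(D)$ and the families $\Lc_j(\epsilon)$ by
\begin{align*}
B_j(D)&=\big\{x:\ D\cup\{(x,y)\}\in\Lc_{j-1}(\epsilon)\text{ for both }y\in\{0,1\}\big\},\\
\Lc_j(\epsilon)&=\Big\{D:\ \sup_{\mu\in\U}\mu(B_j(D))\ge\epsilon\Big\}.
\end{align*}
Set $k(\epsilon)=\sup\{j:\Lc_j(\epsilon)\ne\emptyset\}$.
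\end{definition}

\begin{theorem}[Theorem 5 of \cite{BK25}]\label{thm:ad}
For any $\F$ and $\U$, the following are equivalent:
\begin{itemize}
\item $(\F,\U)$ is learnable against adaptive adversaries in the agnostic setting;
\item $(\F,\U)$ is learnable against adaptive adversaries in the realizable setting;
\item for every $\epsilon>0$, some $\Lc_j(\epsilon)$ is empty, that is, $k(\epsilon)<\infty$.
\end{itemize}
\end{theorem}

\begin{theorem}[Theorem 6 of \cite{BK25}, with explicit constants]\label{thm:rates}
For $T\ge2$, $\epsilon\in(0,1]$ and $k=k(\epsilon)$,
\begin{align*}
\tfrac18\min(k,\epsilon T)&\le\Rad_T\le\epsilon T+4\sqrt{\min(k+1,T)\,T\ln T},\\
\tfrac{\epsilon}{4}\min\big(\log_2(k+1),T\big)&\le\Rads_T\le\epsilon T+12\min(k,T).
\end{align*}
\end{theorem}

We prove Theorem~\ref{thm:rates} in Appendix~\ref{app:ad}. It implies Theorem~\ref{thm:ad} by \eqref{eq:trivial}: if every $k(\epsilon)$ is finite then $\Rad_T=o(T)$, and if $k(\epsilon)=\infty$ then $\Rads_T\ge\epsilon T/4$.

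\paragraph{Levels of Version Spaces.}
Fix $\epsilon$. Suppose the version space of $D'$ contains that of $D$. By induction on $j$, we have $B_j(D)\subseteq B_j(D')$, and $D\in\Lc_j(\epsilon)$ implies $D'\in\Lc_j(\epsilon)$. Every member of $\Lc_{j+1}(\epsilon)$ has an extension in $\Lc_j(\epsilon)$, so it follows that $\Lc_{j+1}(\epsilon)\subseteq\Lc_j(\epsilon)$.

For the version space $V$ of $D$, we may thus write $B_j(V)=B_j(D)$ and define the \emph{level} $r(V)=\sup\{j:D\in\Lc_j(\epsilon)\}$, with $r(\emptyset)=-1$. The level is monotone under inclusion, and $r(\F)=k(\epsilon)$. With $V_x^y=\{f\in V:f(x)=y\}$, the definition reads, for $j\ge1$,
\begin{equation}\label{eq:level}
B_j(V)=\Big\{x:\min_yr(V_x^y)\ge j-1\Big\},\qquad r(V)\ge j\iff\sup_{\mu\in\U}\mu(B_j(V))\ge\epsilon.
\end{equation}

\paragraph{The Learner.}
Suppose $k(\epsilon)<\infty$. Let $h_V(x)$ be a label $y$ maximizing $r(V_x^y)$. Set $C(V)=B_{r(V)+1}(V)$ for $V\ne\emptyset$, and $C(\emptyset)=\emptyset$. Then \eqref{eq:level} gives
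\begin{align}
\mu(C(V))&<\epsilon&&\text{for all }\mu\in\U,\label{eq:small}\\
r(V_x^y)&<r(V)&&\text{if }V\ne\emptyset,\ x\notin C(V)\text{ and }y\ne h_V(x).\label{eq:drop}
\end{align}

\begin{algo}[Splitting on mistakes, with parameter $\eta\in(0,1)$]\label{alg:split}
Keep a list of weighted version spaces, initially the single entry $(\F,1)$. In round $t$, draw an entry $(V,w)$ with probability proportional to $w$, and predict $h_V(x_t)$. Then replace every entry $(V,w)$ such that $h_V(x_t)\ne y_t$ and $x_t\notin C(V)$ by the two entries
\[
\big(V,\ (1-\eta)w\big)\qquad\text{and}\qquad\big(V_{x_t}^{y_t},\ \eta^2w\big).
\]
\end{algo}

The first copy dismisses the label as noise, and the second accepts it.

\section{Conclusion}

Both characterizations of \cite{BK25} follow from elementary counting and multiplicative weights, and neither needs a separate treatment of realizable and agnostic learners. Our arguments do not address two questions raised there: oblivious learnability beyond VC classes, and optimistic learning against adaptive adversaries. Proposition~\ref{prop:suf} also suggests a quantitative question.

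\medskip
\noindent\textbf{Open question:} \textit{Can a learner that does not know $\U$ avoid the exponential dependence on $\dim(\epsilon)$?}

\begin{thebibliography}{AADDF23}

\bibitem[AADDF23]{AADDF23} A.~Assos, I.~Attias, Y.~Dagan, C.~Daskalakis, and M.~Fishelson. Online learning and solving infinite games with an ERM oracle. In \emph{COLT}, 2023. arXiv:2307.01689.

\bibitem[AL99]{AL99} P.~Auer and P.~M. Long. Structural results about on-line learning models with and without queries. \emph{Machine Learning}, 36, 1999.

\bibitem[BK25]{BK25} M.~Blanchard and S.~Kpotufe. Distributionally-constrained adversaries in online learning. arXiv:2506.10293, 2025.

\bibitem[Bla24]{Bla24} M.~Blanchard. Agnostic smoothed online learning without knowledge of the base measure. arXiv:2410.05124, 2024.

\bibitem[BPS09]{BPS09} S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. In \emph{COLT}, 2009.

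\bibitem[BSR26]{BSR26} M.~Blanchard, A.~Shetty, and A.~Rakhlin. Characterizing online and private learnability under distributional constraints via generalized smoothness. In \emph{COLT}, PMLR 336:729--759, 2026.

\bibitem[CFHW96]{CFHW96} N.~Cesa-Bianchi, Y.~Freund, D.~P. Helmbold, and M.~K. Warmuth. On-line prediction and conversion strategies. \emph{Machine Learning}, 25:71--110, 1996.

\bibitem[CL06]{CL06} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[HKLM22]{HKLM22} M.~Hopkins, D.~M. Kane, S.~Lovett, and G.~Mahajan. Realizable learning is all you need. In \emph{COLT}, 2022.

\bibitem[HMRST23]{HMRST23} S.~Hanneke, S.~Moran, V.~Raman, U.~Subedi, and A.~Tewari. Multiclass online learning and uniform convergence. In \emph{COLT}, 2023. arXiv:2303.17716.

\bibitem[Hod97]{Hod97} W.~Hodges. \emph{A Shorter Model Theory}. Cambridge University Press, 1997.

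\bibitem[Lit88]{Lit88} N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2:285--318, 1988.

\bibitem[LM09]{LM09} A.~Lazaric and R.~Munos. Hybrid stochastic-adversarial on-line learning. In \emph{COLT}, 2009.

\bibitem[LW94]{LW94} N.~Littlestone and M.~K. Warmuth. The weighted majority algorithm. \emph{Information and Computation}, 108:212--261, 1994.

\bibitem[RST11]{RST11} A.~Rakhlin, K.~Sridharan, and A.~Tewari. Online learning: Stochastic and constrained adversaries. arXiv:1104.5070, 2011.

\bibitem[Sau72]{Sau72} N.~Sauer. On the density of families of sets. \emph{Journal of Combinatorial Theory, Series A}, 13:145--147, 1972.

\bibitem[She72]{She72} S.~Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. \emph{Pacific Journal of Mathematics}, 41:247--261, 1972.

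\bibitem[VC71]{VC71} V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and Its Applications}, 16:264--280, 1971.

\end{thebibliography}

\appendix

\section{Proofs for Oblivious Adversaries}\label{app:ob}

\subsection{Necessary Condition for Learning}

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
Take an $\epsilon$-shattered tree, truncated to depth $mT$, and walk from its root to a leaf using fair coins. Let $\nu_s$ be the distribution at the node where step $s$ starts, and $g_s$ the function on the edge it takes. The target is $f=g_{mT}$. By condition (ii),
\begin{equation}\label{eq:close}
\nu_s(f\ne g_s)\le\epsilon/3\qquad\text{for all }s\in[mT].
\end{equation}
Divide the steps into consecutive windows $I_1,\ldots,I_T$ of length $m$. Given the walk, draw $x_t\sim\frac1m\sum_{s\in I_t}\nu_s$ independently for each $t$, and set $y_t=f(x_t)$. Each draw can be made by first drawing a member of $\U$. This is therefore a mixture of realizable oblivious adversaries.

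Fix a learner and a round $t$. Condition on the learner's random seed, on the steps before $I_t$, and on $x_1,\ldots,x_{t-1}$. These instances were generated from the steps before $I_t$, so the remaining steps are still fair coins. The learner's prediction rule $\X\to\{0,1\}$ in round $t$ now depends only on $y_1,\ldots,y_{t-1}$. Hence it belongs to a fixed list $H$ of at most $2^{t-1}$ functions. By \eqref{eq:close} and the triangle inequality, the conditional probability of a mistake is at least
\begin{equation}\label{eq:list}
\E\bigg[\min_{h\in H}\frac1m\sum_{s\in I_t}\nu_s(h\ne g_s)\bigg]-\frac\epsilon3.
\end{equation}

To bound this expectation, run Hedge on $H$ over the steps $s\in I_t$, with losses $\ell_s(h)=\nu_s(h\ne g_s)$. Both $p_s$ and $\nu_s$ are determined before the coin of step $s$ is tossed. By condition (i), the two candidates for $g_s$ disagree on a set of $\nu_s$-mass at least $\epsilon$. Averaged over that coin, every $h$ thus has loss at least $\epsilon/2$, and so does Hedge. By Fact~\ref{fact:hedge}, the quantity \eqref{eq:list} is at least
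\[
\frac\epsilon2-\sqrt{\frac{\ln|H|}{2m}}-\frac\epsilon3\ \ge\ \frac\epsilon6-\sqrt{\frac{T}{2m}}.
\]
Summing over $t$ proves the first claim. Letting $m\to\infty$ proves the second.
\end{proof}

\subsection{Regret Bound for the Agnostic Setting}

Fix an oblivious adversary. In this subsection, $\nu_j\in\bar\U$ is the average of the distributions $\mu_t$ in block $j$, and $\hat\nu_j$ is the empirical distribution of the instances in that block. Call block $j$ \emph{accurate} if
\[
Z_j:=\sup_{g,g'\in\F}\big|\hat\nu_j(g\ne g')-\nu_j(g\ne g')\big|\le\epsilon/3.
\]
The next lemma is the usual symmetrization bound \cite{VC71}. We include its proof because the instances need not be identically distributed.

\begin{lemma}\label{lem:acc}
Each block is inaccurate with probability at most $3\alpha_n/\epsilon$.
\end{lemma}

\begin{proof}
Let $t$ range over block $j$. Take independent copies $x_t'$ of the instances and independent uniform signs $\sigma_t$. Put $a_t(g,g')=\one[g(x_t)\ne g'(x_t)]-\one[g(x_t')\ne g'(x_t')]$. Swapping $x_t$ with $x_t'$ preserves the joint law and negates $a_t$. With Jensen's inequality, this gives
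\[
n\,\E Z_j\le\E\sup_{g,g'}\Big|\sum_ta_t(g,g')\Big|=\E\sup_{g,g'}\Big|\sum_t\sigma_ta_t(g,g')\Big|.
\]
Given both samples, the vectors $\pm a(g,g')$ form a set $A\subseteq[-1,1]^n$ of size at most $2(2n+1)^{2d}$, by Fact~\ref{fact:sauer}. Hedge on $A$ with losses $(1-\sigma_ta_t)/2$ has expected total loss $n/2$. So Fact~\ref{fact:hedge} yields $\E_\sigma\max_{a\in A}\sum_t\sigma_ta_t\le\sqrt{2n\ln|A|}$. Hence $\E Z_j\le\alpha_n$, and Markov's inequality concludes.
\end{proof}

Call block $j$ \emph{bad for $f\in\F$} if it is accurate and $\hat\nu_j(g\ne f)\ge2\epsilon$ for all $g\in S_j$. The main step is the following deterministic statement.

\begin{lemma}\label{lem:bad}
For every $f\in\F$, fewer than $M_n$ blocks are bad for $f$.
\end{lemma}

\begin{proof}
Let $N=(n+1)^d$. For each block $i$, let $g_i\in S_i$ agree with $f$ on all earlier blocks. We show by induction on $q$ that any set $J$ of $(N+1)^q$ bad blocks yields an $\epsilon$-shattered tree of depth $q$ whose functions lie in $\{g_i:i\in J\}$. The lemma follows by taking $q=\dim(\epsilon)+1$.

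For $q=0$, take a single leaf. Now let $|J|=(N+1)^{q+1}$. Let $J_1$ consist of the last $(N+1)^q$ blocks of $J$, and let $j$ be the last of the other $N(N+1)^q$ blocks. By Fact~\ref{fact:sauer}, $\F$ induces at most $N$ labelings of block $j$. So there is a set $J_0\subseteq J\setminus J_1$ of size $(N+1)^q$ whose functions $g_i$ all agree on block $j$. The functions indexed by $J_1$ also agree on block $j$, where they equal $f$.

Put $\nu_j$ at the root. For $b\in\{0,1\}$, label the edge to child $b$ by $g_{i_b}$ for any $i_b\in J_b$, and attach there the tree that the induction hypothesis gives for $J_b$. It remains to check Definition~\ref{def:dim} at the root. Condition (ii) holds because block $j$ is accurate and all functions on the same side agree on it. For condition (i), the pool only grows, so $g_{i_0}\in S_{i_0}\subseteq S_j$. Since block $j$ is bad,
\[
\nu_j(g_{i_0}\ne g_{i_1})\ge\hat\nu_j(g_{i_0}\ne g_{i_1})-\frac\epsilon3=\hat\nu_j(g_{i_0}\ne f)-\frac\epsilon3\ge\epsilon.\qedhere
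\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:suf}]
The members of $S_j$ label the past instances differently, so $|S_j|\le(T+1)^d$. Condition on all instances and labels, and let $f$ minimize $L$. By Fact~\ref{fact:hedge}, the learner's expected loss in block $j$ exceeds the loss of $f$ by at most
\[
\sqrt{\frac{nd\ln(T+1)}{2}}+n\min_{g\in S_j}\hat\nu_j(g\ne f).
\]
The minimum is always at most $1$, and it is below $2\epsilon$ unless the block is inaccurate or bad for $f$. By Lemma~\ref{lem:bad}, the bad blocks and the leftover rounds make up at most $nM_n$ rounds. By Lemma~\ref{lem:acc}, the inaccurate blocks make up at most $3\alpha_nT/\epsilon$ rounds in expectation. Summing over the at most $T/n$ blocks and taking expectations gives the claim.
\end{proof}

\section{Proofs for Adaptive Adversaries}\label{app:ad}

This appendix proves Theorem~\ref{thm:rates}. Fix $\epsilon\in(0,1]$ and write $k=k(\epsilon)$.

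\subsection{Lower Bounds on the Adaptive Regret}

The two adversaries and the lemma in this subsection are due to \cite[Appendix B.1]{BK25}.

\begin{proof}[Proof of the agnostic lower bound]
All labels are independent fair coins. The adversary keeps a pair $(V,j)$ with $r(V)\ge j$, starting from $(\F,K)$ with $K=\min(k,T)$. While $j\ge1$, it picks $\mu_t$ with $\mu_t(B_j(V))\ge\epsilon/2$. If $x_t\in B_j(V)$, we call the round a \emph{hit}, and the pair becomes $(V_{x_t}^{y_t},j-1)$. Once $j=0$, the adversary uses a fixed distribution and there are no more hits.

Let $M$ count the hits, and select $f$ from the final $V$. This function is correct on every hit. The label of any other round affects neither the instances nor $V$, so $\E L(f)=(T-\E M)/2$. Since $\E\hat L=T/2$, the regret is at least $\E M/2$.

Let $p=\Pb(M=K)$, so that $\E M\ge pK$. Every round starts with $j\ge1$ with probability at least $1-p$, so also $\E M\ge(1-p)\epsilon T/2$. One of $p$ and $1-p$ is at least $1/2$. Hence $\E M\ge\min(k,\epsilon T)/4$.
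\end{proof}

A realizable adversary must also label the instances outside the critical region consistently. This can be done at the cost of halving the level.

\begin{lemma}\label{lem:half}
If $r(V)\ge2a$ for an integer $a\ge0$, then every $x$ has a label $y$ with $r(V_x^y)\ge a$.
\end{lemma}

\begin{proof}
Fix $x$. We show by induction on $j\ge0$ that every version space $W$ with $r(W_x^1)<a$ and $r(W)\ge a+j$ satisfies $r(W_x^0)\ge j$. The case $j=a$ is the lemma.

For $j=0$, the hypotheses give $W\ne W_x^1$, so $W_x^0\ne\emptyset$. For $j\ge1$, take $z\in B_{a+j}(W)$. By monotonicity, the induction hypothesis applies to $W_z^y$ for both labels $y$. It shows that $(W_x^0)_z^y=(W_z^y)_x^0$ has level at least $j-1$. Thus $B_{a+j}(W)\subseteq B_j(W_x^0)$, and \eqref{eq:level} concludes.
\end{proof}

\begin{proof}[Proof of the realizable lower bound]
We may assume $k\ge1$. Set $m=\min(\lfloor\log_2k\rfloor+1,T)$ and $j_t=\lfloor2^{m-t}\rfloor$. Let $V_t$ be the version space of the examples before round $t$. The adversary maintains $r(V_t)\ge j_t$ for $t\le m+1$, which holds for $t=1$.

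In round $t\le m$, it picks $\mu_t$ with $\mu_t(B_{j_t}(V_t))\ge\epsilon/2$. Inside this region it labels by a fair coin, which leaves level at least $j_t-1\ge j_{t+1}$. Outside, it uses the label from Lemma~\ref{lem:half} with $a=j_{t+1}$. After round $m$, it follows any member of the nonempty set $V_{m+1}$.

The labels are always realizable, and each of the first $m$ rounds produces a mistake with probability at least $\epsilon/4$. Finally, $m\ge\min(\log_2(k+1),T)$.
\end{proof}

\subsection{Regret Bounds for the Realizable and Agnostic Settings}

\begin{proof}[Proof of both upper bounds]
Regret never exceeds $T$, so we may assume $k<T$. Run Algorithm~\ref{alg:split}. Let $q_t$ be the fraction of the total weight held by the entries that split in round $t$, and let $Q=\sum_tq_t\le T$.

Given the history, the entry drawn in round $t$ is independent of $(x_t,y_t)$. If it errs, then either it splits or $x_t\in C(V)$. By \eqref{eq:small},
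\begin{equation}\label{eq:mist}
\E\hat L\le\E Q+\epsilon T.
\end{equation}

We now bound $Q$ on every sequence of examples. Round $t$ multiplies the total weight by $1-\eta(1-\eta)q_t$. Let $f$ attain $L^\star=\min_{f\in\F}L(f)$, and follow one entry from the initial $(\F,1)$. When it splits, pass to the first copy if $f(x_t)\ne y_t$, and to the second copy otherwise. Its version space always contains $f$. The first case occurs at most $L^\star$ times. The second lowers the level by \eqref{eq:drop}, so it occurs at most $k$ times. Comparing the final weight of this entry with the total weight gives
\[
(1-\eta)^{L^\star}\eta^{2k}\le e^{-\eta(1-\eta)Q}.
\]
Taking logarithms and using $\ln\frac1{1-\eta}\le\frac{\eta}{1-\eta}$, we obtain
\begin{equation}\label{eq:main}
(1-\eta)^2\,Q\le L^\star+\frac{2k}{\eta}\ln\frac1\eta.
\end{equation}

In the realizable setting $L^\star=0$. Taking $\eta=1/2$ gives $Q\le16k\ln2\le12k$, and \eqref{eq:mist} concludes.

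In the agnostic setting, take $\eta=\sqrt{(k+1)\ln T/T}$. If $\eta\ge1$, the claimed bound exceeds $T$ and there is nothing to prove. Otherwise, since $Q\le T$ and $1/\eta\le T$, inequality \eqref{eq:main} gives
\[
Q-L^\star\le2\eta T+\frac{2k\ln T}{\eta}\le4\sqrt{(k+1)T\ln T}.
\]
Combining this with \eqref{eq:mist} completes the proof.
\end{proof}

\end{document}
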